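# A SHARP HELLY TYPE THEOREM FOR THE GENERAL DUAL OF NONDIFFERENTIABLE MULTIOBJECTIVE PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general dual of Kim and Bae depends on a partition of the $m$ inequality constraints. For $n$ variables and $q$ independent linear equality constraints, we show that if weak duality fails for a partition, it fails for a refinement obtained from the finest partition by at most $n-q+1$ mergers. If no inequality constraint enters the dual objective, the bound is $h=\min\{n,n-q+1\}$. For $n\ge2$ and $q<n$, both bounds are attained with strongly convex objectives and smooth pseudoconcave constraints. In this range, and for duals of the second kind, we determine the hypergraphs whose colourings can be exactly the partitions giving weak duality. We also count the possible families of such partitions, to leading order in the exponent, and classify them when $h=2$.

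## 1. INTRODUCTION AND PRELIMINARIES

Mond and Weir [7] embedded the dual of Wolfe [8] in a family of duals indexed by partitions of the constraints. Coarser partitions give fewer dual constraints but call for stronger convexity assumptions. Multiobjective versions were given by Xu [9] and, with support functions, by Yang, Teo and Yang [10]. Kim and Bae [5] added linear equality constraints and worked with generalized $(F,\alpha,\rho,d)$-convexity; see also [2].

These papers give sufficient conditions for one partition at a time. Martin [6] characterized weak duality for the scalar Wolfe dual, and Boţ and Grad [3] compared duals of Wolfe and Mond–Weir type. We know of no published description of how the set of partitions giving weak duality depends on the dimension.

In this paper we reduce weak duality for any partition to weak duality for partitions that merge only a few constraints. Our main result is a construction showing that this reduction cannot be improved. It also shows that, to leading order in the exponent, the reduction accounts for the number of families of partitions that occur.

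The problem studied in [5] is

$$\text{(MPE)}\qquad \text{Minimize }\ \Phi(x)=\big(f_i(x)+s(x|D_i)\big)_{i=1}^p\quad\text{subject to }\ g(x)\ge0,\ \ l(x)=0 .$$

Here $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are differentiable, each $D_i$ is nonempty, compact and convex, and $s(x|D_i)=\max_{w\in D_i}w^Tx$. We assume that $l:\mathbb R^n\to\mathbb R^q$ is affine with linearly independent gradients, and we allow $q=0$. Let $S$ be the feasible set and $M=\{1,\dots,m\}$.

A *partition* $\pi=(I_0;I_1,\dots,I_r)$ divides $M$ into disjoint blocks, of which only $I_0$ may be empty. Its dual is

$$\text{(MDE)}_\pi\qquad \text{Maximize }\ \Psi=\Big(f_i(u)+u^Tw_i-\sum_{j\in I_0}y_jg_j(u)+z^Tl(u)\Big)_{i=1}^p$$

subject to $y\ge0$, $w_i\in D_i$, $\lambda\ge0$, $\sum_i\lambda_i=1$ and

$$\sum_i\lambda_i(\nabla f_i(u)+w_i)-\sum_jy_j\nabla g_j(u)+\sum_kz_k\nabla l_k=0,\tag{1}$$

$$\sum_{j\in I_k}y_jg_j(u)\le0,\qquad k=1,\dots,r.\tag{2}$$

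**Definition 1.1.** The partition $\pi$ is *valid* if no $x\in S$ and feasible point of $\text{(MDE)}_\pi$ satisfy $\Phi(x)<\Psi$ in every component. It is *pure* if $I_0=\emptyset$. Its *rank* is $\operatorname{rk}\pi=m-r$.

We regard $\pi$ as a partition of $\{0\}\cup M$ by adjoining $0$ to $I_0$, and we use "finer" and "coarser" accordingly. The rank is then the number of mergers of two blocks that lead from the finest partition to $\pi$. We write $k(j)$ for the index of the block containing $j$. In listing a pure partition we omit singleton blocks.

**Definition 1.2.** For $T\subset M$, the *restriction* $\pi|_T$ is obtained by removing each $j\in M\setminus T$ from its block and making it a singleton block.

Throughout,

$$h=\min\{n,\ n-q+1\}.$$

Let $F(x,u;\cdot)$ be sublinear and $\alpha(x,u)>0$. A differentiable $\phi$ is $(F,\alpha,\rho,d)$-*quasiconvex* at $u$ if $\phi(x)\le\phi(u)$ implies $F(x,u;\alpha(x,u)\nabla\phi(u))\le-\rho d^2(x,u)$. It is $(F,\alpha,\rho,d)$-*pseudoconvex* at $u$ if this implication holds with both inequalities strict. The classical notions correspond to $F(x,u;\xi)=\xi^T(x-u)$, $\alpha=1$ and $\rho=0$.

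**Theorem 1.1** ([5, Theorem 3.1(b)]). *Suppose that at every feasible point of $\text{(MDE)}_\pi$ the function $\sum_i\lambda_i(f_i+w_i^T\cdot)-\sum_{I_0}y_jg_j+z^Tl$ is $(F,\alpha,\rho_0,d)$-pseudoconvex at $u$, and $-\sum_{I_k}y_jg_j$ is $(F,\alpha,\rho_k,d)$-quasiconvex at $u$ for $k\ge1$, where $\sum_{k=0}^r\rho_k\ge0$. Then $\pi$ is valid.*

**Remark 1.1.** We treat weak efficiency only. The version for efficiency, [5, Theorem 3.2], fails because zero weights are allowed. Take $f=(x_1^2,\ x_1^2+x_2^2)$, $D_i=\{0\}$, $g\equiv1$ and $q=0$. Then $u=(0,1)$, $\lambda=(1,0)$, $y=0$ has dual value $(0,1)$, whereas $\Phi(0)=(0,0)$.

## 2. CONDITIONS FOR WEAK DUALITY

In this section we prove the reduction and then develop the construction that shows it is sharp. The reduction rests on Carathéodory's count of the nonzero coordinates of a vertex.

**Theorem 2.1 (Helly Type Condition).** *Let $\pi$ be invalid. Then:*

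*(a) every coarser partition is invalid;*

*(b) some restriction of $\pi$ of rank at most $n-q+1$ is invalid. If $\pi$ is pure, the rank can be taken at most $h$.*

*Proof.* (a) Merging two of $I_1,\dots,I_r$ preserves (2). Merging one of them into $I_0$ preserves feasibility and, by (2), does not decrease $\Psi$.

(b) Fix a violation of weak duality, and keep its $x,u,\lambda,w$. Solvability of (1) for $z$ amounts to $n-q$ affine equations in $y$, and the solution $z(y)$ is affine in $y$. One more affine equation keeps $-\sum_{I_0}y_jg_j(u)+z(y)^Tl(u)$ at its original value. This last equation is not needed if $q=0$ and $I_0=\emptyset$.

Let $P$ be the set of $y\ge0$ satisfying these equations. The polyhedron $\{y\in P:\text{(2) holds}\}$ is nonempty and contains no line, so it has a vertex $y^*$. Let $T$ be the support of $y^*$, and let $r'$ of the blocks $I_1,\dots,I_r$ meet $T$. Only $r'$ of the inequalities (2) involve coordinates in $T$. Since $y^*$ is a vertex, $|T|-r'$ is at most the number of equations defining $P$. Finally, $\operatorname{rk}(\pi|_T)=|T|-r'$, and $y^*$ gives a feasible point for $\pi|_T$ with the same $\Psi$. ∎

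**Corollary 2.1 (Weak Duality).** *A partition is valid if each of its restrictions of rank at most $n-q+1$ satisfies the hypotheses of Theorem 1.1. The data $F,\alpha,\rho_k,d$ may depend on the restriction.*

**From now on $n\ge2$ and $q<n$, so that $h\ge2$.** Fix any $p$, any $D_1,\dots,D_p$ and points $w_i^0\in D_i$. Put $\Delta=\max_i\operatorname{diam}D_i$.

**Definition 2.1.** The problem (MPE) is *standard* if:

- $f_i(x)=K|x|^2-(w_i^0)^Tx$ for some $K>0$;
- $l(x)$ consists of the last $q$ coordinates of $x$;
- each $g_j$ is $C^\infty$ and pseudoconcave in the classical sense, $g_j(0)>0$, and $S$ is compact.

In a standard problem $\Phi_i(x)\ge K|x|^2$ and $\Phi(0)=0$, so $0$ is the only weakly efficient solution. The finest partition is valid by Theorem 1.1. The point $(u,\lambda,w,y,z)=(0,\lambda,w^0,0,0)$ is dual feasible with value $0$, and it is weakly efficient for $\text{(MDE)}_\pi$ exactly when $\pi$ is valid. Thus strong and weak duality hold for the same partitions.

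The next lemma is the usual invexity calculation (compare [6]), with one weight for each block.

**Lemma 2.1.** *Consider a standard problem. Suppose that for every $u\in\mathbb R^n$ there are $\eta\in\mathbb R^n$ and $\theta_0=1$, $\theta_1,\dots,\theta_r\ge0$ such that*

$$l(u+\eta)=0,\qquad K(|u|^2+2u^T\eta)+\Delta|u+\eta|\le0,\tag{3}$$

$$\nabla g_j(u)^T\eta+\theta_{k(j)}\,g_j(u)\ge0\qquad(j\in M).\tag{4}$$

*Then $\pi$ is valid.*

*Proof.* At a dual feasible point put $\bar w=\sum_i\lambda_i(w_i-w_i^0)$, so $|\bar w|\le\Delta$. Multiply (1) by $\eta$ and use $\nabla l_k^T\eta=-l_k(u)$. This gives

$$\lambda^T\Psi=K(|u|^2+2u^T\eta)+\bar w^T(u+\eta)-\sum_{j\in I_0}y_jg_j(u)-\sum_{j\in M}y_j\nabla g_j(u)^T\eta .$$

By (3), (4) and (2), we get $\lambda^T\Psi\le\sum_{k\ge1}\theta_k\sum_{j\in I_k}y_jg_j(u)\le0$. Since $\Phi\ge0$, the inequality $\Phi(x)<\Psi$ is impossible. ∎

The next lemma supplies the constraints. The first step of its proof is Afriat's construction of a concave function from ordered data [1], smoothed as in [4].

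**Lemma 2.2.** *Let $u_0=0,u_1,\dots,u_N$ be distinct points, with vectors $v_a\in\mathbb R^n$ and signs $\varsigma_a=\pm1$, where $\varsigma_0=1$. Suppose that $\{0,\dots,N\}$ has a linear order $\prec$ in which the indices of negative sign come first and*

$$v_a^T(u_b-u_a)>0\qquad\text{whenever }a\prec b.\tag{5}$$

*Let $\delta>0$, and let $V_1,\dots,V_N$ be sufficiently small open balls centred at $u_1,\dots,u_N$. Then there is a pseudoconcave $C^\infty$ function $g$, with $g(0)>0$ and $\{g\ge0\}$ compact, such that:*

*(i) $\nabla g(u_a)=|g(u_a)|\,v_a$ for $a\ge1$;*

*(ii) $g(u)-\nabla g(u)^Tu\ge0$ outside $\bigcup_aV_a$;*

*(iii) at each $u\in V_a$, the value $g(u)$ has sign $\varsigma_a$ and $\nabla g(u)=\vartheta\,|g(u)|\,\tilde v$ with $|\tilde v-v_a|<\delta$. Here $0<\vartheta\le1$ if $\varsigma_a=1$, and $\vartheta\ge1$ if $\varsigma_a=-1$.*

*Proof. Step 1: a concave function.* We choose numbers $\gamma_a$ and $\mu_a>0$ with

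$$\gamma_b<\gamma_a+\mu_av_a^T(u_b-u_a)\qquad(a\ne b).\tag{6}$$

Proceed downwards in the order $\prec$. At the index $a$, first take $\gamma_a<\gamma_b+\mu_bv_b^T(u_a-u_b)$ for all $b\succ a$. Then, using (5), take $\mu_a$ so large that (6) holds for all $b\succ a$.

When the indices of positive sign have been treated, add a common constant to their $\gamma_a$ so that $\gamma_a>\mu_a$. For the remaining indices require also $\gamma_a<0$ and $\mu_a>|\gamma_a|$. Then

$$\kappa_a=1-\mu_a/|\gamma_a|$$

lies in $(0,1)$ if $\varsigma_a=1$, and is negative if $\varsigma_a=-1$.

Put $Q_a(x)=\gamma_a+\mu_av_a^T(x-u_a)-c|x-u_a|^2$. For small $c>0$, (6) shows that $\min_bQ_b=Q_a$ near $u_a$. The function $\min_bQ_b+c|x|^2$ is a minimum of affine functions. Convolve it with an even mollifier of small support and subtract $c|x|^2$. The result is a smooth function $G$ with $\nabla^2G\preceq-2cI$ that equals $Q_a$ near each $u_a$.

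*Step 2: changing the lengths of the gradients.* Take the $V_a$ disjoint and not containing $0$. Choose $\chi_a\in C_c^\infty(V_a)$ with $0\le\chi_a\le1$ and $\chi_a=1$ near $u_a$. Choose $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(0)=0$, $\varphi'(0)=1$ and $-c'\le\varphi'\le1$, where $c'>0$ and $c'|\kappa_a|\le\frac12$ for all $a$. For $t\in\mathbb R$ let

$$G^t(x)=G(x)+\tau\sum_{a=1}^N\kappa_a\,\varphi\Big(\frac{t-\gamma_a}{\tau}\Big)\chi_a(x).$$

For small $\tau>0$, every $G^t$ is concave. The $t$-derivative of $t-G^t(x)$ is bounded below by a positive constant. Hence $t=G^t(x)$ has a unique solution $t=g(x)$, the function $g$ is smooth, and

$$g(x)>t\iff G^t(x)>t.$$

With $t=g(u)$, the vector $\nabla g(u)$ is a positive multiple of $\nabla G^t(u)$. If $g(x)>g(u)$, then $G^t(x)>G^t(u)$, and concavity gives $\nabla g(u)^T(x-u)>0$. Thus $g$ is pseudoconcave.

Off the supports of the $\chi_a$ we have $g=G$. Hence $g(0)=\gamma_0>0$ and $\{g\ge0\}$ is compact. Assertion (ii) follows from $G(u)-\nabla G(u)^Tu\ge G(0)$.

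On $V_a$, implicit differentiation gives $\nabla g=\vartheta|g|\tilde v$, where

$$\vartheta=\frac{1-\kappa_a}{1-\kappa_a\varphi'\chi_a},\qquad \tilde v=\frac{\nabla G+\tau\kappa_a\varphi\,\nabla\chi_a}{(1-\kappa_a)|g|},$$

and $\varphi,\varphi'$ are evaluated at $(g-\gamma_a)/\tau$. At $u_a$ we have $g=\gamma_a$, $\vartheta=1$ and $\tilde v=v_a$, which is (i). The bounds on $\vartheta$ follow from $\varphi'\chi_a\le1$. Since $g-G=O(\tau)$, the rest of (iii) holds when the balls, and then $\tau$, are small. ∎

We now describe the finite data that a single point $u$ will encode.

**Definition 2.2.** A *test* consists of a set $J\subset M$ with $1\le|J|\le h$, weights $\omega_j>0$ $(j\in J)$ with sum $1$, numbers $\beta_i>0$ $(i\in M\setminus J)$, and numbers $A\ge0$, $\varepsilon>0$.

The test *clears* $\pi$ if there are $\theta_0,\dots,\theta_r>0$ such that

$$\theta_{k(i)}<\beta_i\quad(i\notin J),\qquad \sum_{j\in J}\omega_j\theta_{k(j)}>A+9\varepsilon .$$

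Here we require $\theta_0=1$ if $q\ge1$, and $\theta_0\le1$ if $q=0$.

The test *refutes* $\pi$ if there are $t_i\ge0$ $(i\notin J)$ with $\sum_i\beta_it_i=A$ such that

$$\sum_{j\in I_k\cap J}\omega_j-\sum_{i\in I_k\setminus J}t_i\ \le\ \begin{cases}0,&k\ge1,\\ \varepsilon/2,&k=0.\end{cases}$$

**Theorem 2.2 (Realization).** *For every finite list of tests there is a standard problem in which each partition cleared by all the tests is valid, and each partition refuted by some test is invalid.*

*Proof.* Number the tests $a=1,\dots,N$, and let $J_a$ be the set belonging to the $a$-th test. Other subscripts $a$ are dropped when no confusion can arise. Identify $\mathbb R^{h-1}$ with the span of the first $h-1$ coordinate vectors, and let $e_h$ be the next coordinate vector. Note that $l$ vanishes on $\mathbb R^{h-1}$.

*Step 1: the points.* Choose $P_1,\dots,P_m\in\mathbb R^{h-1}$ of norm at most $\frac12$, such that any $h$ or fewer are affinely independent. For each test choose

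$$x_a=\sum_{j\in J_a}b_{aj}P_j,\qquad b_{aj}>0,\quad\sum_jb_{aj}=1 .$$

When $|J_a|\ge2$, take $x_a$ different from every $P_i$ and from every other $x_b$. Thus $x_a=x_b$ with $a\ne b$ occurs only if $J_a=J_b$ is a singleton. For small $\delta_0>0$ put

$$\sigma_a=2-|x_a|^2+a\delta_0\in(1,3),\qquad u_a=x_a-\sigma_ae_h,\qquad \nu_a=(e_h-2x_a)/\sigma_a,$$

and let $u_0=0$. Then $\nu_a^T(u_0-u_a)>0$, and for $a,b\ge1$,

$$\sigma_a\,\nu_a^T(u_b-u_a)=|x_b-x_a|^2+(a-b)\delta_0 .\tag{7}$$

We take $\delta_0$ so small that (7) is positive whenever $x_a\neq x_b$.

*Step 2: the vectors.* For $j\in J_a$ put $\zeta_{aj}=(b_{aj}/\omega_j)(P_j-x_a)$. The linear relations among these vectors are exactly the multiples of $\sum_j\omega_j\zeta_{aj}=0$. For a large number $R$, define

$$\begin{aligned}\varsigma_{aj}&=1,& v_{aj}&=R\zeta_{aj}-A\nu_a+\varepsilon u_a&&(j\in J_a),\\ \varsigma_{ai}&=-1,& v_{ai}&=\beta_i\nu_a&&(i\notin J_a),\end{aligned}$$

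and put $v_{0j}=-e_h$.

For each fixed $j\in M$ we verify (5), using the following order. First come the indices $a$ with $j\notin J_a$, in decreasing order. Then comes $0$. Last come those with $j\in J_a$, by decreasing $|x_a-P_j|$, with ties in increasing order of $a$.

- If $j\notin J_a$ and $a\prec b$, then $b=0$, or $x_b\ne x_a$, or $b<a$. Step 1 gives (5) in each case.
- If $a=0$, then $-e_h^Tu_b=\sigma_b>0$.
- Let $j\in J_a$, $|J_a|\ge2$ and $a\prec b$. Then $x_b\ne x_a$ and $|x_b-P_j|\le|x_a-P_j|$. Hence $(P_j-x_a)^T(x_b-x_a)\ge\frac12|x_b-x_a|^2>0$, and (5) holds for large $R$.
- Let $J_a=\{j\}$ and $a\prec b$. Then $x_b=x_a=P_j$ and $b>a$. So $u_b-u_a$ is a negative multiple of $e_h$, while $v_{aj}^Te_h<0$.

*Step 3: cleared partitions.* Suppose that the $a$-th test clears $\pi$, and put $\bar\theta=\sum_j\omega_j\theta_{k(j)}$. The numbers $\bar\theta-\theta_{k(j)}$ have zero $\omega$-weighted sum. Hence there is $\xi\in\mathbb R^{h-1}$, independent of $R$, with

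$$\sigma_a\zeta_{aj}^T\xi=\bar\theta-\theta_{k(j)}\qquad(j\in J_a).$$

Put $\eta=\sigma_a(e_h+\xi/R)$. Then $u_a+\eta\in\mathbb R^{h-1}$, and as $R\to\infty$,

$$\begin{aligned}v_{aj}^T\eta+\theta_{k(j)}&\to\bar\theta-A-\varepsilon\sigma_a^2>0&&(j\in J_a),\\ v_{ai}^T\eta-\theta_{k(i)}&\to\beta_i-\theta_{k(i)}>0&&(i\notin J_a),\\ |u_a|^2+2u_a^T\eta&\to|x_a|^2-\sigma_a^2<0 .\end{aligned}$$

There are finitely many pairs $(a,\pi)$. So we can fix $R$ such that Step 2 applies and, whenever the $a$-th test clears $\pi$,

$$l(u_a+\eta)=0,\qquad |u_a|^2+2u_a^T\eta<0,\qquad v_{aj}^T\eta+\varsigma_{aj}\theta_{k(j)}>0\quad(j\in M).\tag{8}$$

If $q=0$ and $\theta_0<1$, divide $\eta$ and all the $\theta_k$ by $\theta_0$. This preserves (8), because $u_a^T\eta<0$. So we may assume $\theta_0=1$.

For $u$ near $u_a$ put $\eta(u)=\eta+u_a-u$. Choose $\delta$ and the balls $V_a$ so small that (8) persists, with a uniform margin, when $u_a$, $\eta$ and $v_{aj}$ are replaced by $u\in V_a$, $\eta(u)$ and any vector within $\delta$ of $v_{aj}$. Shrinking the balls if necessary, obtain $g_1,\dots,g_m$ from Lemma 2.2. Finally, take $K$ so large that (3) holds for $\eta(u)$ on $V_a$, for all these pairs $(a,\pi)$. This defines a standard problem.

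Let $\pi$ be cleared by every test. For $u\in V_a$, Lemma 2.2(iii) gives

$$\nabla g_j(u)^T\eta(u)+\theta_{k(j)}g_j(u)=|g_j(u)|\big(\vartheta\,\tilde v^T\eta(u)+\varsigma_{aj}\theta_{k(j)}\big).$$

The bracket would be positive for $\vartheta=1$. It stays positive for $0<\vartheta\le1$ when $\varsigma_{aj}=1$, and for $\vartheta\ge1$ when $\varsigma_{aj}=-1$. So (4) holds on $V_a$. Outside the balls, (3) and (4) hold with $\eta=-u$ and all $\theta_k=1$, by Lemma 2.2(ii). Lemma 2.1 shows that $\pi$ is valid.

*Step 4: refuted partitions.* Suppose that the $a$-th test refutes $\pi$, and put $t_j=\omega_j$ for $j\in J_a$. Then

$$\sum_{j\in M}t_jv_{aj}=\varepsilon u_a .$$

Take $u=u_a$, $w=w^0$, $z=0$, any admissible $\lambda$, and $y_j=2Kt_j/(\varepsilon|g_j(u_a)|)$. By Lemma 2.2(i), $\sum_jy_j\nabla g_j(u_a)=2Ku_a$, which is (1). Since $y_jg_j(u_a)=2K\varsigma_{aj}t_j/\varepsilon$, Definition 2.2 gives (2) and also

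$$\Psi_i\ge K(|u_a|^2-1)>0=\Phi_i(0)\qquad(i=1,\dots,p).$$

Hence $\pi$ is invalid. ∎

## 3. DUALITY THEOREMS

In this section we apply Theorem 2.2, first to pure partitions and then to the choice of $I_0$. Recall that $n\ge2$ and $q<n$, and that $p$ and the sets $D_i$ are arbitrary.

Take $J$ and $\omega$ as in Definition 2.2, and numbers $\beta_i\in(0,\infty]$ for $i\notin J$. Define the *cost* of a pure partition by

$$C(\pi)=\sum_{j\in J}\omega_j\min\{\beta_i:\ i\in I_{k(j)}\setminus J\},\qquad\min\emptyset=\infty .$$

**Theorem 3.1 (Prescribed Duality).** *Given costs $C_1,\dots,C_N$ and positive numbers $A_1,\dots,A_N$, there is a standard problem in which a pure partition $\pi$ is valid if and only if $C_a(\pi)>A_a$ for all $a$.*

*Proof.* Consider one pair $(C,A)$. Replace each infinite $\beta_i$ by a number exceeding $A/\min_j\omega_j$. This does not affect the condition $C(\pi)\le A$. We obtain a test by choosing a small $\varepsilon>0$.

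Suppose that $C(\pi)\le A$. In each block meeting $J$, choose an index $i\notin J$ with least $\beta_i$, and let $t_i$ be the total weight $\omega$ of that block. Let the other $t_i$ be zero. Then $\sum_i\beta_it_i=C(\pi)$. Increasing one $t_i$ makes this sum equal to $A$, so the test refutes $\pi$.

Suppose that $C(\pi)>A$. For $k\ge1$, take $\theta_k$ slightly below $\min\{\beta_i:i\in I_k\setminus J\}$, or very large if $I_k\subset J$. Then $\sum_j\omega_j\theta_{k(j)}>A$. A sufficiently small $\varepsilon$ therefore makes the test clear all such $\pi$. Now apply Theorem 2.2. ∎

Let $\mathcal H$ be a family of subsets of $M$, each with at least two elements and none contained in another. A pure partition is a *colouring* of $\mathcal H$ if no block contains a member of $\mathcal H$.

**Theorem 3.2 (Hypergraphs).** *The following are equivalent.*

*(a) For some problem (MPE) with the given $n,q,m$, the valid pure partitions are exactly the colourings of $\mathcal H$.*

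*(b) The same holds for some standard problem.*

*(c) Every member of $\mathcal H$ has at most $h+1$ elements.*

*Proof.* Assume (a) and let $E\in\mathcal H$. The pure partition with the single nontrivial block $E$ is invalid. By Theorem 2.1, some subset of $E$ with at most $h+1$ elements contains a member of $\mathcal H$. That member must be $E$, which proves (c).

Assume (c). For each $E\in\mathcal H$ choose $c\in E$. Take $J=E\setminus\{c\}$, equal weights, $\beta_c=1$, all other $\beta_i=\infty$, and $A=1$. The cost is $1$ if $E$ lies in a block, and $\infty$ otherwise. Theorem 3.1 gives (b), and (b) implies (a). ∎

A single member of size $h+1$ shows that the bound $h$ in Theorem 2.1 is sharp. The next theorem shows that, up to rank $h$, validity can be prescribed freely among partitions of one type. The *type* of a pure partition is its list of block sizes.

**Theorem 3.3 (Independence).** *Fix a type.*

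*(a) If its rank lies between $1$ and $h$, then for every set $\mathcal A$ of pure partitions of this type there is a standard problem whose invalid pure partitions of this type are exactly those in $\mathcal A$.*

*(b) If its rank exceeds $h$ and it has a singleton block, then no problem (MPE) has exactly one invalid pure partition of this type.*

*Proof.* (a) Let $\pi^*\in\mathcal A$ have nontrivial blocks $B_1,\dots,B_t$, of sizes $m_1+1\ge\dots\ge m_t+1$. Choose $c_i\in B_i$ and put $J=\bigcup_i(B_i\setminus\{c_i\})$, so that $|J|=\operatorname{rk}\pi^*\le h$. Let $\beta_{c_i}=i$, and let all other $\beta$'s be infinite. Let $\omega$ be constant on each $B_i\setminus\{c_i\}$ and strictly decreasing in $i$. Put $A=C(\pi^*)$.

By Theorem 3.1 it suffices to show that a partition $\pi$ of this type with $C(\pi)\le A$ equals $\pi^*$. Since the cost is finite, each $j\in J$ shares a block with some $c_i$. Since $\operatorname{rk}\pi=|J|$, each block meeting $J$ consists of exactly one $c_i$ and elements of $J$, and all other blocks are singletons.

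Let $\iota(j)=i$ when $j$ shares a block with $c_i$. As the types agree, the numbers $|\iota^{-1}(i)|$ are a permutation of $m_1,\dots,m_t$. We have

$$C(\pi)=\sum_{i=1}^t\ \sum_{j:\ \iota(j)\ge i}\omega_j .$$

The set $\{\iota\ge i\}$ has at least $m_i+\dots+m_t$ elements. Among subsets of $J$ with at least that many elements, $J\cap(B_i\cup\dots\cup B_t)$ is the unique one of least weight. Hence $C(\pi)\le C(\pi^*)$ forces these two sets to agree for every $i$, and so $\pi=\pi^*$.

(b) Let $\pi$ be invalid and of this type. By Theorem 2.1, it remains invalid when some element $j$ of a nontrivial block is split off. Interchange $j$ with an element that forms a singleton block of $\pi$. The result has the same type and differs from $\pi$. It is coarser than the invalid partition just obtained, so it is invalid. ∎

**Corollary 3.1 (Counting).** *Fix $n\ge2$ and $q<n$. Let $W(m)$ be the number of sets that occur as the set of valid pure partitions of a problem (MPE) with $m$ inequality constraints. Then*

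$$\log_2W(m)=\big(1+O(1/m)\big)\frac{m^{2h}}{2^h\,h!}\qquad(m\to\infty).$$

*The same formula holds if only standard problems are counted.*

*Proof.* There are $m!/((m-2h)!\,2^hh!)$ pure partitions whose nontrivial blocks are $h$ pairs. By Theorem 3.3(a), any subset of them can be prescribed, which gives the lower bound.

By Theorem 2.1, the set of valid pure partitions is determined by its members of rank at most $h$. Apart from those just counted, these have at most $2h-1$ elements in nontrivial blocks. There are $O(m^{2h-1})$ such partitions, which gives the upper bound. ∎

For $I\subset M$, let $\pi_I$ be the partition with $I_0=I$ and all other blocks singletons.

**Theorem 3.4 (Constraints in the Objective).** *Let $\mathcal K$ be a family of subsets of $M$ with $\emptyset\in\mathcal K$. The following are equivalent.*

*(a) $\mathcal K=\{I:\pi_I\text{ is valid}\}$ for some problem (MPE) with the given $n,q,m$.*

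*(b) The same holds for some standard problem.*

*(c) $\mathcal K$ is closed under taking subsets, and every minimal set outside $\mathcal K$ has at most $n-q+1$ elements.*

*Proof.* Since $\operatorname{rk}\pi_I=|I|$ and $\pi_I|_T=\pi_{I\cap T}$, Theorem 2.1 shows that (a) implies (c). Clearly (b) implies (a).

Assume (c). By Theorem 2.2, it suffices to find, for each minimal $E\notin\mathcal K$, a test that refutes $\pi_I$ when $E\subset I$ and clears it otherwise. We use equal weights $\omega_j$.

Suppose that $|E|\le h$. Take $J=E$, all $\beta_i=2$, $A=0$ and $\varepsilon=2$. If $E\subset I$, the choice $t_i=0$ refutes $\pi_I$. Otherwise some $j\in J$ forms a singleton block. Take $\theta$ large on that block and equal to $1$ on the others. This clears $\pi_I$.

The only remaining case is $q=0$ and $|E|=h+1$. Choose $c\in E$, and take

$$J=E\setminus\{c\},\qquad\beta_c=\tfrac14,\qquad A=\tfrac12,\qquad\varepsilon=\tfrac1{20},$$

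with all other $\beta_i=2$.

- If $E\subset I$, then $t_c=2$, with the other $t_i$ zero, refutes $\pi_I$.
- If some $j\in J$ lies outside $I$, take $\theta$ large on $\{j\}$ and equal to $\frac18$ on all other blocks. This clears $\pi_I$.
- If $J\subset I$ and $c\notin I$, take $\theta_0=1$ and all other $\theta_k=\frac18$. This clears $\pi_I$, because $1>A+9\varepsilon$. ∎

Thus the bound $n-q+1$ in Theorem 2.1 is also sharp.

## 4. SPECIAL CASES

**(1) The number of dual constraints.** By Theorem 3.2, the least $r$ among valid pure partitions can be the chromatic number of any prescribed graph on $M$.

Now use together the test of Theorem 3.4 for every singleton $E$ and the test underlying Theorem 3.2 for every pair. The finest partition is cleared by all of them. A partition with $I_0\neq\emptyset$ is refuted by a test of the first kind, and any other non-finest partition by one of the second kind. So for every $m$ there is a standard problem, already in two variables, for which only the finest partition is valid. None of the $m$ constraints (2) can be saved by merging blocks.

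**(2) No equality constraints.** If $q=0$, then (MPE) is the problem of Yang, Teo and Yang [10]. The sharp bounds are $n$ for pure partitions and $n+1$ in general. The equality constraints of [5] lower the general bound by $q$, but they lower the pure bound only by $q-1$ when $q\ge1$.

**(3) The case $h=2$.** Here either $n=2$ and $q=0$, or $n-q=1$. In this case the necessary conditions of Theorem 2.1 are sufficient for pure partitions.

**Theorem 4.1 (Classification).** *Let $h=2$, and let $\mathcal F$ be a set of pure partitions that does not contain the finest one. Then $\mathcal F$ is the set of invalid pure partitions of some problem (MPE) if and only if:*

*(i) every pure partition coarser than a member of $\mathcal F$ belongs to $\mathcal F$;*

*(ii) every member of $\mathcal F$ has a restriction of rank at most $2$ that belongs to $\mathcal F$.*

*The problem can be taken standard.*

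*Proof.* Necessity is Theorem 2.1. For sufficiency, by Theorem 3.1 it is enough to find, for each $\pi^*\in\mathcal F$ of rank at most $2$, a pair $(C,A)$ with

$$\pi^*\in\{C\le A\}\subset\mathcal F.$$

If $\pi^*$ has one nontrivial block, use the pair from the proof of Theorem 3.2.

Otherwise we may write $\pi^*=\{12|34\}$. By (i), $\{1234\}\in\mathcal F$. By (ii) and (i), some triple inside this block belongs to $\mathcal F$. After relabelling, this triple is $\{123\}$. Take

$$J=\{1,3\},\qquad\omega_1=\tfrac23,\quad\omega_3=\tfrac13,\qquad\beta_2=1,\quad\beta_4=2,\qquad A=\tfrac43,$$

with all other $\beta_i=\infty$. Then $C(\pi)\le A$ exactly when $1$ shares a block with $2$, and $3$ shares a block with $2$ or $4$. These are the partitions equal to or coarser than $\{123\}$ or $\{12|34\}$, and all of them lie in $\mathcal F$. ∎

**(4) The case $h=3$.** The analogue of Theorem 4.1 fails here. Let $m=6$, $B_1=\{1,2\}$, $B_2=\{3,4\}$, $B_3=\{5,6\}$ and $E_i=M\setminus B_i$. Let $\mathcal F$ consist of $\pi^*=\{B_1|B_2|B_3\}$ and all pure partitions in which some $E_i$ lies in a block. Then $\mathcal F$ satisfies (i), and it satisfies (ii) with rank $3$.

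Suppose that $\mathcal F$ is the set of invalid pure partitions of a problem with $h=3$. Apply the proof of Theorem 2.1 to $\pi^*$. It gives a point $u$, a polyhedron $P\subset\mathbb R^6_+$ defined by three equations, and a vertex $y^*$. Write $t_B(y)=\sum_{j\in B}y_jg_j(u)$.

No proper restriction of $\pi^*$ is invalid. Hence $y^*>0$, and since $y^*$ is a vertex, $t_{B_i}(y^*)=0$ for all $i$. Also $g_j(u)\ne0$ for all $j$, since otherwise $j$ could be split off.

The nonempty polyhedron $\{y\in P:t_{B_i}=t_{E_i}=0\}$ is defined by five equations, so it contains a point with a zero coordinate. The restriction of $\{B_i|E_i\}$ to the support of this point is invalid, so the support contains $E_i$. Since $t_{B_i}=0$, the support equals $E_i$.

Consequently $Q=\{y\in P:t_M=0\}$ has a vertex supported in $E_i$ for each $i$. Every vertex of $Q$ has at most four nonzero coordinates, and its support, taken as a single block, is invalid. So every vertex has some $E_i$ as its support.

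Thus $Q$ has at least two vertices, and hence a bounded edge. The endpoints of this edge have different supports, so its midpoint is positive in all six coordinates. The smallest face containing a positive point is $Q$ itself, which has dimension at least $6-4=2$. This is a contradiction.

For $h\ge3$ we do not have a complete description of the families that occur. Theorems 3.2–3.4 and Corollary 3.1 hold for every $h\ge2$.
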